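\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\OFF}{OFF}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Track}{\textnormal{\textsc{Track}}}

\title{Combining Stateful Heuristics for MTS\\ at the Price of Running One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much simulation is needed to combine $\ell$ heuristics for Metrical
Task Systems (MTS). Each heuristic is a black box with finite memory, and we pay
for every simulated step. Once we stop simulating a heuristic, we lose track of
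its memory, and we do not assume that it can be bootstrapped again. This is related
to competing with stateful policies \citep{FKT}, where one simulation per step
gives regret $T/\operatorname{polylog}T$ on inputs of length $T$. We show that, for
any $\epsilon>0$, a total of $(1+\epsilon)T$ simulated steps suffices for regret
$\tilde O(\sqrt{\OPT})$, the rate of the full-feedback setting. We also prove that
the overhead cannot be polynomially small: for every $c>0$, with $T+T^{1-c}$
simulated steps the regret is at least $T^{1-c}$, even if the heuristics have only
$O(\log\log T)$ bits of memory.
\end{abstract}

\section{Introduction}

In a \emph{Metrical Task System (MTS)} \citep{BLS}, an algorithm moves in a metric
space $(M,d)$, starting from $s_0$. At time $t=1,\dots,T$, it sees a cost function
$c_t\colon M\to[0,\infty]$, picks a state $s_t$, and pays
$d(s_{t-1},s_t)+c_t(s_t)$. Caching, $k$-server, and Convex Body Chasing all have
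this form. The worst-case randomized competitive ratio on $n$ states is
$\Theta(\log^2n)$ \citep{BCLL,BCR}. \emph{Learning-Augmented Algorithms} \citep{LV}
try to do better on typical inputs with the help of ML models.

\paragraph{Combining heuristics.}
Different models lead to different heuristics $H_1,\dots,H_\ell$, and one would like
to match the cost $\OPT$ of the best of them. The expected difference between the
algorithm's cost and $\OPT$ is called \emph{regret}. By running all heuristics side
by side, Blum and Burch \citep{BB} obtain regret $O(\sqrt{\OPT})$. This multiplies
the computation by $\ell$.

\paragraph{Bandit-feedback setting.}
Co\c{s}a and Eli\'a\v{s} \citep{CE} run a single heuristic at a time and show that
the regret is then $\tilde\Theta(\OPT^{2/3})$. They assume that a paused heuristic
can be \emph{bootstrapped}: after a bounded number of steps, it behaves as if it had
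never been paused.

\paragraph{Heuristics with memory.}
Bootstrapping requires a heuristic that forgets its past. It already fails for a
parity bit, or for an algorithm that splits the input into phases. To resume such a
heuristic we have to guess its memory, and nothing tells us whether the guess is
right. We may therefore be unable to observe the best heuristic knowingly even for
one step. We ask how much simulation it takes to compete with it nevertheless.

\subsection{Our Results}

A \emph{configuration} describes a heuristic together with the contents of its
memory. Let $Z$ be the set of configurations and $N=|Z|\ge2$. At time $t$, a
heuristic in configuration $z$ moves to a state $o_t(z)\in M$ and changes its
configuration to $\phi_t(z)\in Z$. The maps $o_t,\phi_t$ are arbitrary, so they may
depend on the input and on predictions. Each $H_i$ is given by an initial
configuration. A \emph{query} at time $t$ names some $z\in Z$ and returns $o_t(z)$
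and $\phi_t(z)$. Running one heuristic takes $T$ queries. If $\phi_t$ is the identity
and one query per step is allowed, we recover the setting of \citep{CE} with zero
bootstrapping time.

Let $D$ be the diameter of $M$ and $\OFF$ the cost of the offline optimum.

\begin{theorem}\label{thm:UB}
Let $D$, $N$, and $\epsilon>0$ be constant. There is an algorithm which, given a
bound $\Lambda\ge\max\{2,(\OPT-\OFF)/D\}$, makes at most $1+\epsilon$ queries in
expectation in each step and satisfies
\[\E[\ALG]\le\OPT+\tilde O(\sqrt\Lambda).\]
If $T$ is known, the same holds with at most $(1+\epsilon)T$ queries in every
execution.
\end{theorem}

The $\tilde O$ hides a power of $\log\Lambda$ that depends on $N$ and $\epsilon$.
There is no dependence on $T$. Tuned with $\Lambda=\Theta(\OPT)$, the algorithm
matches the full-feedback rate up to logarithmic factors, and the bound improves
when the best heuristic is close to the offline optimum.

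Theorem~\ref{thm:full} gives the dependence on all parameters. It is
quasi-polynomial in $N/\epsilon$, which lets the memory grow and the overhead vanish.

\begin{theorem}\label{thm:vanish}
Let $\epsilon=2^{-(\log T)^{1/5}}$ and $N\le1/\epsilon$. There is an algorithm which,
given $T$, makes at most $(1+\epsilon)T$ queries and has regret $D\,T^{1/2+o(1)}$.
\end{theorem}

With a polynomially small overhead, the regret is almost linear.

\begin{theorem}\label{thm:LB}
There is a metric space with $27$ points such that the following holds for every
$c>0$, infinitely many $T$, and some $N\le(\log T)^{O_c(1)}$. For any algorithm that
makes at most $T+T^{1-c}$ queries in expectation, there is an instance with
$\OPT=\Theta(T)$ and
\[\E[\ALG]\ge\OPT+T^{1-c}.\]
\end{theorem}

Thus, for polylogarithmic $N$, the exponent of the regret jumps. It is $1/2$ for a
suitable overhead $T^{-o(1)}$, and it is $1$ for every overhead $T^{-\Omega(1)}$.
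Theorem~\ref{thm:LB} also rules out any bound of the form
$(N/\epsilon)^{O(1)}T^{1-\Omega(1)}$, as one sees by taking $\epsilon=T^{-c}$ for
small $c$. So our quasi-polynomial dependence cannot be made polynomial. We do not
determine its exact form.

\subsection{Related Work}

The closest work is by Feige, Koren, and Tennenholtz \citep{FKT}, who compete with
finite-state policies under bandit feedback. Simulating one policy at a time, they
achieve regret $O(\sqrt N\,T\log\log T/\log^{1/4}T)$, and they prove a lower bound of
$\Omega(T/\log^{3/2}T)$ in their model. From them we take the idea of restarting from
a random configuration and of working at a random scale. Their lower bound and that
of \citep{CE} use the multi-scale noise of Dekel et al.\ \citep{DDKP}, and so does
ours.

Peng and Zhang \citep{PZ} and Peng and Rubinstein \citep{PR} study learning from $N$
experts in small space. The latter obtain regret $\tilde O(\sqrt{NT})$ by keeping a
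polylogarithmic pool of sampled experts. In our setting, every member of such a pool
would cost one query per step. We borrow their method of asking what would have
happened had the best expert been sampled at a given time.

For experts without memory, extra observations pay off gradually. Cheng, Zhou, and Ji
\citep{CZJ} show that Bandits with Switching Costs and $\epsilon T$ extra
observations have regret $\tilde\Theta(\min\{T^{2/3},\sqrt{T/\epsilon}\})$.
Theorem~\ref{thm:LB} shows that no such trade-off exists for heuristics with memory.
Braverman et al.\ \citep{BGWWZ} combine two queries per step with small space.
Restricted access to predictors was also studied for Caching \citep{EKS} and for MTS
\citep{ACEPS}.

\section{Notation and Preliminaries}

The adversary is oblivious: $c_t,o_t,\phi_t$ are fixed in advance. At time $t$, the
algorithm sees $c_t$, makes any number of adaptive queries about step $t$, and moves.
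Intervals of time are sets of consecutive steps, and $[T]=\{1,\dots,T\}$.

\paragraph{Runs and copies.}
A \emph{run} on an interval is a sequence of configurations with
$z_{t+1}=\phi_t(z_t)$. To \emph{launch a copy} means to start a run from a uniformly
random configuration. To \emph{follow} it means to query $z_t$ and move to $o_t(z_t)$
in each step. A launch hits any prescribed run with probability $1/N$.

\paragraph{Reduced costs.}
We assume that each $c_t$ attains a finite minimum. We subtract this minimum and cap
the result at $2D$. This is harmless, because a detour to a state of cost zero costs
at most $2D$. Let $\omega_t(s)$ be the work function, i.e., the optimal cost of
serving $c_1,\dots,c_t$ and then moving to $s$. It is $1$-Lipschitz in $s$ and
nondecreasing in $t$, and $\omega_t(s)\le\omega_{t-1}(s)+c_t(s)$. Hence
\[r_t(s',s)=\big(d(s',s)+c_t(s)+\omega_{t-1}(s')-\omega_t(s)\big)/(4D)\]
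lies in $[0,1]$. A solution costs $4D\sum_tr_t(s_{t-1},s_t)+\omega_T(s_T)$, and
$\OFF\le\omega_T(s_T)\le\OFF+D$. In this section and the next, \emph{cost} refers to
$r_t$.

\paragraph{Benchmarks.}
For a run $z$ on $I$, let $f_I(z)$ be the sum of
$r_t(o_{t-1}(z_{t-1}),o_t(z_t))$ over all steps of $I$ except the first. Following
$z$ on $I$ costs between $f_I(z)$ and $f_I(z)+1$. Let $F=\min_zf_{[T]}(z)$. Then
$F\le\min\{T,(\OPT-\OFF)/(4D)\}$, and expected cost $F+x$ implies regret at most
$4Dx+D$ in the original instance.

A \emph{path} on $I$ is a partition of $I$ into $k$ intervals, called \emph{pieces},
with a run on each. Its \emph{$g$-value} is the sum of the values $f$ of these runs,
plus $g(k-1)$. Let $W_g(I)$ be the least $g$-value of a path on $I$, and write
$W_g=W_g([T])\le F$.

\begin{observation}\label{obs:W}
\begin{enumerate}
\item[(a)] For consecutive intervals, $0\le W_g(I_1\cup I_2)-W_g(I_1)-W_g(I_2)\le g$.
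\item[(b)] $W_g(I)$ is nondecreasing and concave in $g$.
\item[(c)] The restriction of a $g$-optimal path to a subinterval $I$ has $g$-value
at most $W_g(I)+2g$.
\end{enumerate}
\end{observation}

Part (a) follows by restricting and concatenating paths. Part (b) holds because
$W_g(I)$ is a minimum of nondecreasing affine functions. If (c) failed, we could
improve the path by replacing it on $I$.

\begin{observation}\label{obs:measure}
Let $a\ge0$ be a function of intervals with $|a(I_1\cup I_2)-a(I_1)-a(I_2)|\le h$ for
consecutive $I_1,I_2$. Then there is a measure $a^*$ on $[T]$ with
$|a^*(I)-a(I)|\le2h$ for all intervals $I$.
\end{observation}

Indeed, $a^*([t])=\max_{t'\le t}a([t'])$ exceeds $a([t])$ by at most $h$.

\paragraph{Basic algorithms.}
The \emph{naive algorithm} follows a copy until its value $f$ reaches $1$ and then
launches another. Each copy costs at most $3$, and at most $F+1$ launches hit the
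best run. So its expected cost is at most $3N(F+1)$.

We also use a variant of SHARE \citep{HW,BB}, analyzed in Appendix~\ref{app:share}.

\begin{proposition}\label{prop:share}
For $\theta\in(0,1/8]$, there is an algorithm with $N$ queries per step whose
expected cost on any interval $I$ is at most
$(1+8\theta)\min_zf_I(z)+O(\theta^{-1}\ln(N/\theta))$.
\end{proposition}

\section{Algorithm with $1+\epsilon$ Queries per Step}

\subsection{Basic Approach and Comparison to Previous Works}

The algorithm of \citep{CE} estimates the cost of each heuristic by sampling. We
cannot do this, because we do not know which runs belong to the heuristics. The
algorithm of \citep{FKT} compares a copy with copies observed at other times, which
causes its almost linear regret. Our approach has three parts.
\begin{itemize}
\item We estimate $W_h$ in place of $F$. This does not require recognizing any run,
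and it is enough to simulate all configurations on a sparse random set of intervals.
The estimate is noisy only where switching between runs is profitable.
\item We follow one copy and drop it when it falls too far behind the estimate. The
resulting cost exceeds $W_h$ by roughly $C(W_{Bh}-W_h)$, for parameters $B$ and $C$.
\item We choose $h$ at random so that these terms telescope against the gains
$F-W_h$. The small remainder is paid for by occasionally running SHARE, whose regret
is negative whenever the remainder matters.
\end{itemize}

\subsection{Description}

Let $\epsilon\in(0,1]$ and $\Lambda\ge\max\{2,F\}$. Let
$\nu=\lceil4\log_2\Lambda\rceil$, and let $\kappa$ be the least power of two that is
at least $C_0N\nu/\epsilon$, where $C_0$ is a large absolute constant. Put
$\delta=\kappa^{-2}$ and $B=\kappa^{18}$.

The main procedure $\Track(h)$ takes a power of two $h$ with
$2\kappa\le h\le\Lambda/B$. Put $S=\kappa^8h$ and $P=\kappa^{17}h$. Below, $g$ ranges
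over the powers of two in $[\kappa,h]$. We measure the profit from switching on $I$
by
\begin{equation}\label{eq:Gamma}
\Gamma(I)=W_h(I)-\sum_{g<h}\frac ghW_g(I)
=\frac\kappa hW_h(I)+\sum_{g<h}\frac gh\big(W_h(I)-W_g(I)\big).
\end{equation}
Observation~\ref{obs:measure} applies to $\Gamma$ and gives a measure $\Gamma^*$,
which does not depend on the algorithm.

\paragraph{Units and audits.}
$\Track(h)$ always follows one copy. It cuts time into \emph{units}: a unit ends when
the value $f$ of the followed copy on it reaches $1$. The copy changes only between
units. After $2^\nu$ units, the procedure turns to the naive algorithm for good.

A \emph{window} consists of the units numbered $i2^j+1,\dots,(i+1)2^j$ for some $i$
and $0\le j\le\nu$. Each window is \emph{audited} independently with probability
$1/\kappa$, meaning that all configurations are queried in each of its steps. When an
audited window $w$ with halves $w_1,w_2$ ends, we compute
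\[\Delta_g(w)=W_g(w)-W_g(w_1)-W_g(w_2)\in[0,g].\]
For a single unit, $\Delta_g(w)=W_g(w)\le2$. An audit has no influence on the
procedure before it ends. For an interval $I$ made of completed units, let
\[\hat W_g(I)=\kappa\sum_{\text{audited }w\subseteq I}\Delta_g(w),\]
and define $\hat\Gamma(I)$ by \eqref{eq:Gamma} with $\hat W$ in place of $W$. This is
a telescoping estimator in the style of multilevel Monte Carlo \citep{Giles}.

\paragraph{Phases, leaders, and substitutes.}
Units are grouped into \emph{phases}. A copy launched at the start of a phase is a
\emph{leader}, and any other copy is a \emph{substitute}. Each copy has an
\emph{allowance}. For a substitute it is $S$. For a leader launched in phase $e$, the
allowance during phase $e+r-1$ is $P\,n(e,r)$, where $n(e,r)\ge1$ is the number of
leaders launched in phases $e-r+1,\dots,e$. So a leader gets more tolerance if it was
hard to find. As an exception, if $N\le\log^2\kappa$, every leader has allowance $P$.

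The procedure starts by launching a leader. At the end of each unit, it does the
following.
\begin{enumerate}
\item Let $z$ be the current copy and $I$ its lifetime so far. If
$f_I(z)-\hat W_h(I)$ is at least its allowance, drop it.
\item If $\hat\Gamma$ of the current phase is at least $S$, end the phase, and drop
the current copy if it is a substitute.
\item If the copy was dropped, launch a new one.
\end{enumerate}

\paragraph{Choice of hyperparameters.}
Let $C\ge1$ be the factor in Lemma~\ref{lem:track} below and
$\alpha=\epsilon/(2N)$. Let $J$ be the least integer with
$(1+1/C)^{J-1}\ge4C/\alpha$. Let $h_0$ be the least power of two that is at least
$\kappa\sqrt\Lambda$, and $h_j=B^jh_0$. If $h_J>\Lambda$, we run the naive algorithm.
Otherwise:
\begin{itemize}
\item with probability $\alpha$, we pick a power of two $g\in[\kappa,h_0]$ with
probability proportional to $g$, and run Proposition~\ref{prop:share} with
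$\theta=\kappa/(8g)$;
\item with probability $1-\alpha$, we pick $j\in\{0,\dots,J-1\}$ with probability
proportional to $(1+1/C)^j$, and run $\Track(h_j)$.
\end{itemize}

\subsection{Analysis}

We first show that the variance of the estimates is controlled by $\Gamma$.

\begin{lemma}\label{lem:var}
For each $g$ and each interval $I$ of completed units,
$\sum_{w\subseteq I}\Delta_g(w)^2\le\kappa h\,\Gamma(I)$.
\end{lemma}
\begin{proof}
The sum $\sum_{w\subseteq I}\Delta_g(w)$ equals the sum of $W_g$ over the at most
$2\nu$ maximal windows in $I$. By Observation~\ref{obs:W}(a),
\begin{equation}\label{eq:tele}
W_g(I)-2\nu h\le\sum_{w\subseteq I}\Delta_g(w)\le W_g(I).
\end{equation}
Hence the windows with $\Delta_g(w)<4\kappa$, which include all single units,
contribute at most $4\kappa W_h(I)$ to the sum of squares.

Fix a window size and a power of two $b\in[\kappa,g/4]$. Suppose that $k$ windows of
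this size in $I$ have $\Delta_g(w)\in[4b,8b)$. Take a $g$-optimal path on $I$, and
inside each of these windows replace it by $g$-optimal paths on the two halves.
Charge $b$ for each of the at most $3k$ cuts, and $g\ge b$ for every other switch.
The value drops by at least $4bk-3bk$. Therefore
$bk\le W_g(I)-W_b(I)\le W_h(I)-W_b(I)$, and these windows contribute at most
$64b\,(W_h(I)-W_b(I))$. Summing over sizes and $b$ and comparing with
\eqref{eq:Gamma}, we get at most $64\nu h\,\Gamma(I)$ in total.
\end{proof}

\begin{lemma}\label{lem:est}
With probability at least $1-2^{-\nu}$, the following event $\cG$ holds: for all $g$
and all intervals $I$ of completed units,
$|\hat W_g(I)-W_g(I)|\le\delta(\Gamma(I)+S)$. On $\cG$, every phase has
$\Gamma^*$-measure at most $2S$, and every completed phase has $\Gamma^*$-measure at
least $S/2$.
\end{lemma}
\begin{proof}
Fix $g$, the numbers of the first and last unit of $I$, and the randomness of the
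launches. Reveal the audit indicators $\xi_w$ in the order in which the windows end.
The extent of $w$, and hence $\Delta_g(w)$, is determined before $\xi_w$ is revealed.
(We set $\Delta_g(w)=0$ if $w$ is never completed.) So
$Y_w=(\kappa\xi_w-1)\Delta_g(w)$ are martingale differences, with
$|Y_w|\le\kappa h$ and conditional variance at most $\kappa\Delta_g(w)^2$.

Let $\theta=1/(\kappa^4h)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both variables
$\exp(\pm\theta\sum Y_w-\theta^2\kappa\sum\Delta_g(w)^2)$, with sums over
$w\subseteq I$, have expectation at most $1$. By Markov's inequality and
Lemma~\ref{lem:var}, except with probability $2e^{-\kappa}$,
\[\Big|\sum Y_w\Big|\le\theta\kappa\sum\Delta_g(w)^2+\kappa/\theta
\le\delta\,\Gamma(I)+\kappa^5h.\]
The first claim follows from \eqref{eq:tele}, the inequality
$\kappa^5h+2\nu h\le\delta S$, and a union bound over at most $\nu4^\nu$ pairs
$(g,I)$.

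On $\cG$, we have $|\hat\Gamma-\Gamma|\le2\delta(\Gamma+S)$. So a completed phase has
$\Gamma\ge0.9S$, and any phase without its last unit has $\Gamma\le1.1S$. The last
unit adds at most $h+2$, and $\Gamma^*$ differs from $\Gamma$ by at most $2h$.
\end{proof}

The next lemma is a form of the Hardy--Littlewood $L\log L$ inequality.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a finite measure on $\R$ with $\mu(G)\le B(1+|G|)$ for all intervals
$G$. Let $G_i$ be finitely many disjoint intervals of length at least $1/2$, and let
$G_i'\supseteq G_i$ be intervals with $|G_i'|\le5|G_i|$. For any $\rho\in(0,1)$,
\[\sum_i\mu(G_i')\le5\rho\sum_i|G_i|+20\lceil\log_2(3B/\rho)\rceil\,\mu(\R).\]
\end{lemma}
\begin{proof}
The densities $\mu(G_i')/|G_i'|$ are at most $3B$. Those at most $\rho$ give the
first term. Consider the indices with density in $(y,2y]$. A minimal subfamily of
their intervals $G_i'$ with the same union covers each point at most twice, so this
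union has length at most $2\mu(\R)/y$. It contains the corresponding disjoint $G_i$.
Thus these indices contribute at most $2y\cdot5\cdot2\mu(\R)/y$.
\end{proof}

The following lemma is the main step of the analysis.

\begin{lemma}\label{lem:track}
For some $C=O(\min\{N,\log^2\kappa\})$, the expected cost of $\Track(h)$ is at most
$W_h+CV$, where $V=W_{Bh}-W_h+\delta\,\Gamma([T])+Bh$.
\end{lemma}
\begin{proof}
Until the last step of the proof, we consider only the first $2^\nu$ units. Outside
$\cG$, they contribute at most $3$ to the expected cost. We use the following
counting principle.

\smallskip\noindent$(\ast)$ \emph{Consider a class of launches such that membership
in the class and a target configuration are determined before each launch. If, on
$\cG$, at most $X$ of them hit their target, then the expected size of the class is
at most $N(\E[X\mathbf 1_\cG]+1)$.}\smallskip

\noindent
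Indeed, the expected size is $N$ times the expected number of hits, and there are at
most $2^\nu$ launches.

\emph{Step 1: reduction to allowances.}
Assume $\cG$. Consider a copy with lifetime $I$ and final allowance $A\ge S$.
Allowances never decrease, the copy was not dropped before its last unit, and that
unit costs at most $3$. So following it costs at most
\[W_h(I)+\delta(\Gamma^*(I)+2h+S)+A+4\le W_h(I)+\delta\,\Gamma^*(I)+2A.\]
By Observation~\ref{obs:W}(a), the total cost is at most
$W_h+\delta\,\Gamma^*([T])+2\sum A$. It remains to bound the sum of the final
allowances. Let $n$ be the number of leaders and $\bar n=\E[n\mathbf 1_\cG]$.

\emph{Step 2: substitutes.}
Suppose that a leader is dropped inside a phase. Let $I_0$ be the longest interval
starting at the next step with $\Gamma^*(I_0)\le2S$. On $\cG$, it contains the rest
of the phase. Fix an $h$-optimal path on $I_0$, with $k_0$ pieces, as the target.
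Since
\[(k_0-1)h/4\le\tfrac12\big(W_h(I_0)-W_{h/2}(I_0)\big)\le\Gamma(I_0),\]
we have $k_0=O(S/h)$. Suppose that a substitute $z$ hits this path. As long as its
lifetime $I$ lies in one piece, Observation~\ref{obs:W}(c) and $\cG$ give
$f_I(z)-\hat W_h(I)\le2h+\delta(3S+2h)<S$. So this phase has at most one hit per
piece. By $(\ast)$, the allowances of substitutes on $\cG$ have expected sum
$O(SN(\bar nS/h+1))=O(P(\bar n+1))$.

\emph{Step 3: a target for the leaders.}
Fix a $Bh$-optimal path $R$ on $[T]$, with $k$ pieces. Let $u(I)\ge0$ be the
$h$-value of its restriction to $I$, minus $W_h(I)$. Observation~\ref{obs:measure}
applies to $u$ and gives a measure $u^*$. We have
\[0\le u([T])=W_{Bh}-W_h-(B-1)h(k-1).\]
Put $\rho=\delta S/P=\kappa^{-11}$ and $K=2\Gamma^*([T])/S+1$. On $\cG$, there are at
most $K$ phases. Since $PN\le Bh$,
\begin{equation}\label{eq:V}
u^*([T]),\quad PNk,\quad P\rho K,\quad\delta\,\Gamma^*([T])\quad\text{are all }O(V).
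\end{equation}
If a leader $z$ hits $R$ and its lifetime $I$ lies in one piece, then on $\cG$
\begin{equation}\label{eq:hit}
f_I(z)-\hat W_h(I)\le u(I)+\delta(\Gamma(I)+S)\le u^*(I)+\delta\,\Gamma^*(I)+P/2.
\end{equation}

This settles the case $N\le\log^2\kappa$, where leaders have allowance $P$. By
\eqref{eq:hit}, the number of hits on $\cG$ is at most
$k+2(u^*([T])+\delta\Gamma^*([T]))/P$. So $P\bar n=O(NV)$ by $(\ast)$ and
\eqref{eq:V}. In Steps 4 and 5 we assume $N>\log^2\kappa$.

\emph{Step 4: the number of leaders.}
Let $\chi(t)=\Gamma^*([t])/S$, and let $\mu$ put mass $u^*(\{t\})/P$ at the point
$\chi(t)$, for each $t$. Observation~\ref{obs:W}(c), concavity, and \eqref{eq:Gamma}
give
\[u(I)\le W_{Bh}(I)-W_h(I)+2Bh\le4B\,\Gamma(I)+2Bh.\]
The steps that $\chi$ maps into an interval $G$ form an interval $I$ with
$\Gamma(I)\le S|G|+4h$, because a single step has $\Gamma=0$ and hence
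$\Gamma^*\le2h$. Therefore $\mu(G)\le B(1+|G|)$.

Let $x_e$ be the value of $\chi$ just before phase $e$. Call a leader launched in
phase $e$ \emph{doomed} if, for some integer $1\le r\le K$,
\begin{equation}\label{eq:doomed}
\mu([x_e,x_e+2r])+2\rho r\ge n(e,r)/2.
\end{equation}
This is determined before the launch. On $\cG$, the phases $e,\dots,e+r-1$ have
$\Gamma^*$-measure at most $2Sr$, so $\chi$ maps them into $[x_e,x_e+2r]$. For a
leader that hits $R$ and is not doomed, the right-hand side of \eqref{eq:hit} in
phase $e+r-1$ is therefore less than $P\,n(e,r)$. Such a leader survives to the end
of its piece. By $(\ast)$, the expected number of leaders that are not doomed is at
most $N(k+1)$.

We count the doomed leaders on $\cG$ greedily. Select the last one, with its $e$ and
an $r$ satisfying \eqref{eq:doomed}. Remove the $n(e,r)$ leaders launched in phases
$e-r+1,\dots,e$, and repeat. The selected values of $r$ sum to at most $2K$.
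Consecutive points $x_e$ are at least $1/2$ apart, so the selected intervals
$G=(x_e-r/2,x_e]$ are disjoint. Apply Lemma~\ref{lem:cover} with
$G'=(x_e-r/2,x_e+2r]$. By \eqref{eq:doomed}, there are
$O(\mu(\R)\log\kappa+\rho K)$ doomed leaders. With \eqref{eq:V}, we conclude that
$P\bar n=O(V\log\kappa)$.

\emph{Step 5: allowances of the leaders.}
For a leader that lives in phases $e,\dots,e+r-1$, put $G=[e,e+r)$ and
$G'=[e-r,e+r)$. The intervals $G$ are disjoint. Apply Lemma~\ref{lem:cover} to the
counting measure of the phases in which leaders are launched. On $\cG$, the final
allowances of the leaders sum to $O(Pn\log\kappa+P\rho K)$. The expected contribution
is $O(V\log^2\kappa)$.

\emph{Step 6: the naive algorithm.}
Since $V=O(\Lambda)$, we have shown that the first $2^\nu$ units have expected cost
$O(N\Lambda)$. Each completed unit costs at least $1$, so all of them are completed
with probability $O(N\Lambda^{-3})$. As $N\le\Lambda$, the naive algorithm adds
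$O(1)$ to the expected cost.
\end{proof}

\begin{theorem}\label{thm:full}
Given $\Lambda\ge\max\{2,F\}$, the algorithm makes at most $1+\epsilon$ queries in
expectation in each step. With $\kappa=\Theta(N\log\Lambda/\epsilon)$, it satisfies
\[\E[\ALG]\le\OPT+D\sqrt\Lambda\cdot
\kappa^{O(\min\{N,\log^2\kappa\}\cdot\log(N/\epsilon))}.\]
If $T$ is known, the same bound is achievable with at most $(1+\epsilon)T$ queries in
every execution.
\end{theorem}
\begin{proof}
In $\Track$, a step lies in at most $\nu+1$ windows, whose identities do not depend
on their own audit indicators. So the expected number of queries in a step is at most
$1+N(\nu+1)/\kappa+\alpha N\le1+\epsilon$.

We show that the expected cost is $F+O(Nh_J)$. This suffices because
$J=O(C\log(N/\epsilon))$. If $h_J>\Lambda$, it holds for the naive algorithm.
Otherwise, let $U(g)=F-W_g$, which is nonnegative and nonincreasing, and let
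\[\bar U=\sum_{g\le h_0}\frac g{h_0}U(g)\ge U(h_0).\]

Apply Proposition~\ref{prop:share} with $\theta=\kappa/(8g)$ to each piece of a
$g$-optimal path. Its additive term is $O(g\nu/\kappa)\le g$, so the expected cost is
at most $W_g+g+\kappa\Lambda/g$. We pick $g$ with probability between $g/(2h_0)$ and
$g/h_0$, and $\nu\kappa\Lambda\le h_0^2$. So the first branch has expected cost at
most $F-\bar U/2+2h_0$.

For the second branch, \eqref{eq:Gamma} gives
$\Gamma([T])\le h_0+\bar U+U(h_0)\le h_0+2\bar U$ for every $h\ge h_0$. Let $p_j$ be
the probability of $j$ and $U_j=U(h_j)$. By Lemma~\ref{lem:track}, the expected cost
is at most
\[F+\sum_{j=0}^{J-1}p_j\big((C-1)U_j-CU_{j+1}\big)+2C\delta\bar U+2Ch_J.\]
Since $(C-1)p_j\le Cp_{j-1}$, the coefficient of $U_j$ is nonpositive for $j\ge1$.
The sum is thus at most $Cp_0U_0\le\alpha\bar U/4$. Also $2C\delta\le\alpha/4$. The
first branch contributes $-\alpha\bar U/2$, which cancels these two terms.

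For the last claim, we may assume $T\ge\kappa^3$, since every step costs at most $1$.
Split $[T]$ into $\kappa^3$ nearly equal segments and run the algorithm with
$\epsilon/2$ independently on each. The optimal runs on the segments have total value
at most $F$, so the regret bound grows by a factor of $\kappa^3$. By Hoeffding's
inequality, more than $(1+\epsilon)T$ queries are needed with probability at most
$e^{-\kappa}$. If the number of queries beyond one per step is about to exceed
$\epsilon T$, we turn to the naive algorithm. This adds $O(e^{-\kappa}N\Lambda)=O(1)$.
\end{proof}

Theorem~\ref{thm:UB} is the case of constant $D$, $N$, and $\epsilon$. For
Theorem~\ref{thm:vanish}, take $\Lambda=T$. Then $\log\kappa=O((\log T)^{1/5})$, and
the regret is $D\sqrt T\,2^{O((\log T)^{4/5})}$.

\section{Lower Bound: Proof of Theorem~\ref{thm:LB}}

The construction of \citet{FKT} hides a small advantage of one run under noise that
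is common to all runs. A short side-by-side comparison cancels such noise, so extra
queries defeat it. We make two changes.
\begin{enumerate}
\item Runs come in pairs with opposite behavior, and informative intervals are
separated by long gaps. A comparison is then useful only if two runs are simulated
through an entire gap.
\item The construction is nested. The advantage hidden at one level serves as the
noise of the next, which lets the gaps become almost as long as the input.
\end{enumerate}

\paragraph{Description of the MTS instance.}
We interleave three copies of the guessing gadget of \citep{CE}, so that advice is
needed in every step. Let $M=\{-1,0,1\}^3$ with the $\ell_1$ metric and coordinates
indexed modulo $3$. Let $\beta_0,\beta_1,\dots$ be independent uniform signs. The
function $c_t$ is $0$ if coordinate $t-1$ equals $\beta_{t-1}$, coordinate $t$ is
nonzero, and coordinate $t+1$ is zero. It is $\infty$ otherwise.

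The only choice at time $t$ is the value $\hat\beta_t$ of coordinate $t$, and step
$t+1$ then costs $3-\hat\beta_t\beta_t$. Up to $O(1)$, a solution therefore costs
$3T-\sum_t\hat\beta_t\beta_t$.

\paragraph{Description of the heuristics.}
Fix an integer $J>\max\{1,1/c\}$ and let $b=2^\lambda$ for a large integer $\lambda$.
Implicit constants may depend on $J$. A \emph{$0$-block} is one step. A
\emph{$j$-block} consists of $b$ consecutive $(j-1)$-blocks, each preceded by a
\emph{gap} of $(2b)^{j-1}$ steps. We call these the $b$ gaps of the $j$-block. The
input is one $J$-block, so $T=(2b)^J$. The $b^J$ steps that form $0$-blocks are
\emph{active}.

Put $\gamma_J=1$. For $j=J,\dots,2$, put $\eta_j=\gamma_j/\lambda^5$ and
$\gamma_{j-1}=\eta_j\gamma_j$. Put $\eta_1=1/(\lambda b)$ and
$K=\lceil\lambda/\gamma_1\rceil$. Then $1/\gamma_1=\lambda^{O(1)}$, and for all
$j\ge1$,
\begin{equation}\label{eq:par}
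\eta_j\lambda^4+1/K\le2\gamma_j/\lambda.
\end{equation}

A \emph{noise sequence} $X_1,\dots,X_b$ is drawn as in the tree mechanism of
\citep{DNPR}. Each dyadic subinterval of $[b]$ gets an independent centered Laplace
variable of scale $\lambda^{-3}$, and $X_i$ is the sum over the intervals containing
$i$. Let $\psi(x)$ be $0.8+x$, clipped to $[0.7,0.9]$. We use two facts.
\begin{itemize}
\item[(N1)] Adding $\pm2\eta_j$ to a suffix of $X$ amounts to shifting at most
$\lambda+1$ Laplace variables. This changes their joint density by a factor
$e^{O(\eta_j\lambda^4)}$.
\item[(N2)] We have $\Pr[|X_i|>0.05]=b^{-\omega(1)}$. Hence
$\E\,\psi(X_i+\eta_js)=0.8+\eta_j\E s\pm b^{-\omega(1)}$ for any random sign $s$, even
one depending on $X$.
\end{itemize}

The runs are indexed by $(a,\sigma_J,\dots,\sigma_0)\in[K]\times\{\pm\}^{J+1}$, so
$N=2^{J+1}K=(\log T)^{O(1)}$. Each run is a heuristic. A \emph{$j$-group} is a prefix
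$(a,\sigma_J,\dots,\sigma_j)$. In every $j$-block, every $j$-group has a sign, and
groups differing only in $\sigma_j$ have opposite signs. The signs are drawn from the
top down.
\begin{itemize}
\item In the $J$-block, the signs of the groups $(a,+)$ are independent and uniform.
\item For a $j$-block with $j\ge1$ and signs $s$, draw a fresh noise sequence. In its
$i$th sub-block, the sign of $(y,+)$ has mean $\psi(X_i+\eta_js(y))$, independently
over $i$ and the $j$-groups $y$.
\end{itemize}
In an active step, a run guesses $\beta_t$ times its own sign. In a gap, every run
guesses $\beta_t$. Finally, in each step, the runs are assigned to configurations by
an independent uniform bijection, called the \emph{labeling}. This defines $o_t$ and
$\phi_t$.

\medskip
Fix an algorithm and an active step $t$. Let $A_t$ be the first run queried at time
$t$, or the run in a fixed configuration if there is no query. For a run $z$, let
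$s_j(z)$ be the sign of its $j$-group in the $j$-block containing $t$. Let $m_j(z)$ be
the mean with which this sign was drawn. A gap is \emph{crowded} if the algorithm
makes at least two queries in each of its steps. Let $\pi_j(t)$ be the probability
that one of the $b$ gaps of the $j$-block containing $t$ is crowded.

\begin{lemma}\label{lem:hide}
For $1\le j\le J$, we have $\E[s_j(A_t)-m_j(A_t)]\le O(\gamma_j/\lambda+\pi_j(t))$.
\end{lemma}
\begin{proof}
Consider the $j$-block containing $t$, and say that $t$ lies in its $k$th sub-block.
Condition on the algorithm's randomness, on $\beta$, on the signs and noise of all
blocks of higher level, on everything drawn for earlier steps, and on the labeling at
the start of the block. This fixes the mean $m(y)$ of the sign $s(y)$ of each of the
$n\ge K$ $j$-groups. Note that $\sum_ys(y)=\sum_ym(y)=0$. We refer to the $2n$
$(j-1)$-groups as subgroups.

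\emph{One question per gap.}
In each sub-block, exactly $n$ subgroups are positive, and subgroups of equal sign
are treated symmetrically. So we may generate sub-block $i$ for a fixed set of $n$
positive and $n$ negative \emph{names}, independently of $s$ and $X$. We then map
subgroups to names by a uniform sign-preserving bijection $\tau_i$. Let $\tau_0$ be
the identity. A run is named by the name of its subgroup and its remaining
coordinates.

A simulator that knows the sub-blocks in terms of names can answer queries by drawing
a fresh labeling of the named runs in each step. It only has to pass from
$\tau_{i-1}$ to $\tau_i$ somewhere in the $i$th gap. It does so in the first step
with at most one query, adding a dummy query if there is none. The first query of any
step returns a uniform configuration, so the simulator can answer it before knowing
whether another query follows. If none does, it takes the name $x_{i-1}$ of the
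queried subgroup and asks for $x_i'=\tau_i\tau_{i-1}^{-1}(x_{i-1})$. It then draws the
next labeling uniformly, subject to the answer already given. At time $t$, it outputs
the name $x_k$ of the subgroup of $A_t$.

This simulation is exact until a gap is crowded, in which case the simulator finishes
arbitrarily. Write $(y_i,\varsigma_i)=\tau_i^{-1}(x_i)$. By \eqref{eq:par}, it
suffices to prove $\E[s(y_k)-m(y_k)]=O(\eta_j\lambda^4+1/n)$.

\emph{The posterior.}
Fix the simulator's randomness, which fixes $y_0$. Given $s$ and $X$, the probability
of a transcript $(x_i',x_i)_{i\le k}$ together with a sequence
$(y_i,\varsigma_i)_{i\le k}$ is
\[\prod_{i=1}^k\Pr\big[\tau_i(y_{i-1},\varsigma_{i-1})=x_i',\
\tau_i(y_i,\varsigma_i)=x_i\mid s,X\big].\]
The $i$th factor is a constant times the product of
$1\pm\psi(X_i+\eta_js(y))$ over the distinct $y\in\{y_{i-1},y_i\}$. The constant and
the signs $\pm$ depend only on the transcript, on $\varsigma$, and on whether
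$y_i=y_{i-1}$. Condition on the transcript and on $\varsigma$. There are two cases.

If $y_0=\dots=y_k$, the product depends on $s$ only through $s(y_0)$. Flipping this
sign is compensated by shifting all of $X$ by $\pm2\eta_j$. By (N1), the posterior
mean of $s(y_0)$ is within $O(\eta_j\lambda^4)$ of $m(y_0)$.

Otherwise, condition also on $s$, on the last index $i$ with $y_i\ne y_{i-1}$, and on
$y_0,\dots,y_{i-1}$. The weight of a candidate $y\ne y_{i-1}$ for $y_i=\dots=y_k$
depends only on $s(y)$. Changing this value is compensated by shifting
$X_{i+1},\dots,X_b$, except in one term of the $i$th factor, which changes by a factor
$1+O(\eta_j)$. By (N1), $y_k$ is within $O(\eta_j\lambda^4+1/n)$ of uniform in total
variation. For uniform $y$, the mean of $s(y)-m(y)$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Let $R$ be the run with $a=1$ and $\sigma_{J-1}=\dots=\sigma_0=+$ whose $J$-group is
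positive. For an active step $t$, let $d_j(t)=\E[s_j(R)-s_j(A_t)]$. We have $m_J=0$.
For $j<J$, we have $m_j(z)=\sigma_j\psi(X_i+\eta_{j+1}s_{j+1}(z))$, where $X_i$ is the
relevant noise term of the enclosing $(j+1)$-block. Since $\psi>0$,
Lemma~\ref{lem:hide} and (N2) give
\[d_J(t)\ge1-O\big(\tfrac{\gamma_J}\lambda+\pi_J(t)\big),\qquad
d_j(t)\ge\eta_{j+1}d_{j+1}(t)-O\big(\tfrac{\gamma_j}\lambda+\pi_j(t)\big)
\quad(1\le j<J).\]
Dividing by $\gamma_j$ and summing, we obtain
$d_1(t)\ge\gamma_1/2-O(\sum_j\pi_j(t))$ for large $\lambda$.

Let $q_t$ be the number of queries at time $t$, and $e_t=\max\{q_t-1,0\}$. A crowded
gap of a $j$-block contributes at least $(2b)^{j-1}$ to $\sum e_t$, and the block has
$b^j$ active steps. All gaps are disjoint, so
\begin{equation}\label{eq:crowd}
\sum_{t\text{ active}}\sum_j\pi_j(t)\le b\,\E\sum_te_t.
\end{equation}

Let $v_t=|m_0(A_t)|\ge0.7$ in active steps, and $v_t=1$ in gaps. We claim that
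\begin{equation}\label{eq:adv}
\E[\hat\beta_t\beta_t]\le\E\big[v_t+(q_t-1)/2-e_t/5\big].
\end{equation}
On the event $q_t=0$, the guess is independent of $\beta_t$. On the event $q_t\ge2$,
the expression on the right is at least $1$. For $q_t=1$ in an active step, condition
on the past, on the labelings, and on all signs and noise of blocks of positive level.
Since $\beta_t$ is uniform, the answer to the first query is independent of
$s_0(A_t)$. So are the guess and the decision to stop querying. Hence
$\hat\beta_t\beta_t$ has conditional mean at most $|m_0(A_t)|$, which proves
\eqref{eq:adv}.

By (N2), the corresponding expectation for $R$ is
$\E v_t+\eta_1d_1(t)\pm b^{-\omega(1)}$ in active steps. In gaps it is $\E v_t$. Using
\eqref{eq:crowd} and \eqref{eq:adv}, the expected regret is at least
\[\frac{\eta_1\gamma_1b^J}2-\frac12\,\E\sum_t(q_t-1)
+\Big(\frac15-O(\eta_1b)\Big)\E\sum_te_t-O(1).\]
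The first term is $T^{1-1/J}/(\log T)^{O(1)}$, the second is at least $-T^{1-c}/2$,
and the third is nonnegative because $\eta_1b=1/\lambda$. Since $1/J<c$, the total
exceeds $T^{1-c}$ for large $\lambda$. Some instance in the support has at least this
regret, and every instance has $\OPT=\Theta(T)$.
\end{proof}

\appendix
\section{Omitted Proof from Section 2}\label{app:share}

We adapt SHARE to runs that can merge, using the lazy resampling of \citep{GVW}.

\begin{proof}[Proof of Proposition~\ref{prop:share}]
The algorithm maintains a random configuration $z_t$, with $z_1$ uniform, and moves to
$o_t(z_t)$. Let $x_t$ be the law of $z_t$. In step $t+1$, the algorithm learns
$l_t(z)=r_{t+1}(o_t(z),o_{t+1}(\phi_t(z)))$ for all $z$. With probability
$1-\theta l_t(z_t)$, it sets $z_{t+1}=\phi_t(z_t)$. Otherwise it resamples: with
probability $\theta$ uniformly, and with probability $1-\theta$ from the law of
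$z_{t+1}$ conditioned on not resampling.

Let $L_t=\sum_zx_t(z)l_t(z)$. Step $t+1$ has expected cost at most $(1+\theta)L_t$,
and for every $z$,
\[x_{t+1}(\phi_t(z))\ge x_t(z)\,(1-\theta l_t(z))\,(1+(1-\theta)\theta L_t)
+\theta^2L_t/N.\]

Fix a run $y$ on $I=[s,e]$. Let $f=f_I(y)=\sum_{t=s}^{e-1}l_t(y_t)$ and
$L=\sum_{t=s}^{e-1}L_t$. If $L\ge2$, let $\tau$ be the first index with
$L_s+\dots+L_\tau\ge1$. Keeping only the additive terms up to time $\tau$, we get
\[1\ge x_e(y_e)\ge\frac{\theta^2}N\prod_{t=s}^{e-1}(1-\theta l_t(y_t))
\prod_{t=\tau+1}^{e-1}(1+(1-\theta)\theta L_t).\]
Taking logarithms gives
$(1-2\theta)(L-2)\le(1+\theta)f+\theta^{-1}\ln(N/\theta^2)$, which also holds if
$L<2$. The expected cost on $I$ is at most $1+(1+\theta)L$. The claim follows because
$(1+\theta)^2/(1-2\theta)\le1+8\theta$ for $\theta\le1/8$.
\end{proof}

\end{document}
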